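# A Short Proof of the Mixed-Integer Conic Reformulation for Sinkhorn Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wang, Gao and Xie that sample-average robust hypothesis testing with Sinkhorn uncertainty sets is equivalent to a mixed-integer exponential conic program. For the two problems as printed, the equivalence of objective values and multipliers follows from one explicit feasible point and a sign check. The same argument exposes a degeneracy: both optimal values are zero. Moreover, the printed equivalence is false for detectors. We therefore correct one constraint and prove the intended statement, in which the detector is also preserved, by a single chain of inequalities. This proof includes zero multipliers. It also covers the non-degenerate problem in which ties are counted as the test decides them.

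## I. Introduction

A hypothesis test chooses between two distributions on the basis of an observation. When the distributions are known only through a few samples, a robust test controls its errors over an uncertainty set for each hypothesis. This approach goes back to Huber [1]. Later work built the sets from relative entropy [2], the Wasserstein distance [3], and the Sinkhorn discrepancy [4].

The tests in [3], [4] minimize convex surrogates of the error probabilities. Wang, Gao and Xie [5] treat the probabilities themselves, using the duality theory of [6]. Their main result [5, Theorem 1] states that a sample average approximation (SAA) of this problem is equivalent to a mixed-integer exponential conic program (MIECP). Its proof passes through three reformulations: binary variables for the indicators, epigraph variables for the logarithms, and a conic representation lemma that is stated without proof. The recent work [7] replaces conic programs by a generative method. We know of no other proof of the theorem and no earlier correction.

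The modeling tools involved are classical. Big-$M$ encodings of indicators are standard in chance-constrained programming [8] and classification [9]. The conic representation of log-sum-exp appears in [10, Ch. 5] and, in perspective form, in [11, Appendix E]. Kocuk [12] derives related mixed-integer programs for relative entropy balls by conic duality.

This paper makes three contributions.

1. We prove the printed equivalence, for objective values and multipliers, without any of the three reformulations. We also show that it cannot be extended to detectors (Section III-A).
2. After correcting one constraint, we prove the full equivalence, detectors included. One chain of inequalities gives the first direction, and its equality case gives the second (Section III-B).
3. With the same proof, we obtain an exact MIECP that respects the tie-breaking rule of the test, so that the zero detector no longer has zero risk (Section III-B).

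The proofs are in the Appendix and use no external results. All references to [5] are to its arXiv text.

*Notations.* We write $[N]=\{1,\dots,N\}$ and compare arrays entrywise. For $\nu>0$, $\delta\in\mathbb R$ and $v\in\mathbb R^m$, put
$$
E_\nu(\delta)=\nu e^{\delta/\nu},\qquad 
L_\nu(v)=\nu\log\Big(\frac1m\sum_{j\in[m]}e^{v_j/\nu}\Big).
$$
At $\nu=0$ we take limits. Thus $L_0(v)=\max_j v_j$, while $E_0(\delta)$ is $0$ for $\delta\le0$ and $+\infty$ otherwise. The closed exponential cone is
$$
\mathcal K_{\exp}=\{(\nu,\mu,\delta)\in\mathbb R_+\times\mathbb R_+\times\mathbb R:\ E_\nu(\delta)\le\mu\}.
$$
For every $\nu\ge0$, the function $E_\nu$ is nonnegative and nondecreasing, and
$$
E_\nu(0)=\nu,\qquad\qquad E_\nu(\delta)\le\nu\iff\delta\le0. \tag{1}
$$

## II. Problem Setup

### A. The Sample Average Problem

Let $\Phi:\Omega\to\mathbb R^D$ be a feature map. A detector $\theta$ with $\|\theta\|_2\le1$ accepts $H_1$ at $y$ if $\langle\theta,\Phi(y)\rangle\ge0$, and accepts $H_2$ otherwise. Hypothesis $k\in\{1,2\}$ comes with a radius $\bar\rho_k\ge0$, a regularization parameter $\varepsilon_k>0$, and points $y^k_{ij}\in\Omega$ for $i\in[n]$, $j\in[m]$. In [5] these points are sampled around the training data. Here they may be arbitrary.

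Define the signed scores and the constants
$$
u^k_{ij}(\theta)=(-1)^{k+1}\langle\theta,\Phi(y^k_{ij})\rangle,\qquad 
M^k_{ij}=\max_{\|\theta\|_2\le1}u^k_{ij}(\theta)=\|\Phi(y^k_{ij})\|_2 .
$$
Then $|u^k_{ij}(\theta)|\le M^k_{ij}$ on the unit ball. The error indicators used in [5] are
$$
b^k_{ij}(\theta)=\mathbf 1\{u^k_{ij}(\theta)<0\}. \tag{2}
$$
Write $b^k_i=(b^k_{ij})_{j\in[m]}$. For multipliers $\lambda=(\lambda_1,\lambda_2)$, abbreviate $\nu_k=\lambda_k\varepsilon_k$. The SAA problem is
$$
\min_{\|\theta\|_2\le1,\ s\ge0,\ \lambda\ge0}
\Big\{s:\ \lambda_k\bar\rho_k+\frac1n\sum_{i\in[n]}L_{\nu_k}\big(b^k_i(\theta)\big)\le s,\quad k=1,2\Big\}. \tag{3}
$$

The corresponding display in [5] has $\lambda_k\bar\rho_k$ in front of the logarithms, whereas the dual formula that it approximates has $\lambda_k\varepsilon_k$. We follow the dual formula. The other reading multiplies the sum in (3) by $\bar\rho_k/\varepsilon_k\ge0$, and Theorem 1 below holds for both readings with the same proof.

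### B. The Conic Program

The MIECP has variables $\theta\in\mathbb R^D$, $s\in[0,1]$, $\lambda\in\mathbb R_+^2$, $t^k_i\in\mathbb R$, $a^k_{ij}\in\mathbb R$ and $z^k_{ij}\in\{0,1\}$. With constraints imposed for all $i,j,k$, it reads
$$
\begin{aligned}
\text{Minimize}\quad & s\\
\text{s.t.}\quad & \|\theta\|_2\le1,\qquad \lambda_k\bar\rho_k+\frac1n\sum_{i\in[n]}t^k_i\le s,\\
& \frac1m\sum_{j\in[m]}a^k_{ij}\le\nu_k,\qquad (\nu_k,\ a^k_{ij},\ z^k_{ij}-t^k_i)\in\mathcal K_{\exp},
\end{aligned}\tag{4}
$$
together with a *link* between $z$ and $\theta$. The link printed in [5] is
$$
u^k_{ij}(\theta)\le M^k_{ij}(1-z^k_{ij}). \tag{5}
$$
We say that values of some variables *extend* to a feasible point if the remaining variables can be chosen to satisfy all constraints.

## III. Mixed-Integer Conic Reformulations

The word "equivalent" is not defined in [5]. It may refer to objective values alone, or to detectors as well. We treat the two meanings in turn.

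### A. The Printed Formulation

**Theorem 1 (Printed MIECP Reformulation).** *Use the indicators (2). For $(s,\lambda)\in[0,1]\times\mathbb R_+^2$, the following are equivalent:*

- *(a) $(s,\lambda)$ extends to a feasible point of (3);*
- *(b) $(s,\lambda)$ extends to a feasible point of (4) with the link (5);*
- *(c) $\lambda_k\bar\rho_k\le s$ for $k=1,2$.*

*In particular, the two problems have the same optimal multipliers and attain the same optimal value, which is zero.* ◇

**Remark 1 (Detectors Are Not Preserved).** Take any $\theta$ in the unit ball and set every other variable to zero. This point satisfies (4) and (5), so every detector is optimal for the printed MIECP.

The same is not true of (3). Let $n=m=D=1$, $\bar\rho_k=\varepsilon_k$ and $\Phi(y^1_{11})>0>\Phi(y^2_{11})$. The detector $\theta=-1$ misclassifies both points. For this detector, (3) requires $s\ge\lambda_k\bar\rho_k+1\ge1$, although its optimal value is zero.

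The reason is that (5) enforces $z=1\Rightarrow u\le0$, while an exact reformulation needs $u<0\Rightarrow z=1$. This observation concerns the printed formulas, and we make no claim about the code used for the experiments in [5]. □

### B. A Formulation That Preserves Detectors

The missing implication is supplied by the usual big-$M$ link
$$
-u^k_{ij}(\theta)\le M^k_{ij}z^k_{ij}. \tag{6}
$$

The zero optimal value of (3) has a separate cause. The indicators (2) count a zero score as correct under both hypotheses, so $\theta=0$ appears to make no errors. The test actually accepts $H_1$ at a tie, and its true error indicators are
$$
b^1_{ij}(\theta)=\mathbf 1\{u^1_{ij}(\theta)<0\},\qquad 
b^2_{ij}(\theta)=\mathbf 1\{u^2_{ij}(\theta)\le0\}. \tag{7}
$$
For these indicators we add two real variables $\gamma,w$ and use the link
$$
-u^1_{ij}(\theta)\le M^1_{ij}z^1_{ij},\qquad 
\gamma-u^2_{ij}(\theta)\le(M^2_{ij}+1)z^2_{ij},\qquad 
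(1,\gamma,w)\in\mathcal K_{\exp}. \tag{8}
$$
The last constraint says $e^w\le\gamma$, which has a solution $w$ exactly when $\gamma>0$. This uses the familiar fact that a projection of a closed convex set need not be closed.

**Theorem 2 (Exact MIECP Reformulation).** *Use either the indicators (2) with the link (6), or the indicators (7) with the link (8). A triple $(\theta,s,\lambda)$ with $s\le1$ is feasible for (3) if and only if it extends to a feasible point of (4) with that link. Consequently, the two problems have the same optimal value and the same optimal triples $(\theta,s,\lambda)$.* ◇

The first case is the full statement intended in [5]. It has the same variables, constants and cones, with (6) in place of (5).

**Remark 2 (Comparison with the Earlier Proof).** Theorem 1 needs neither an encoding of indicators nor a representation of log-sum-exp. Theorem 2 does rest on the classical ideas behind these two devices [8]–[11], and identity (9) below is the standard log-sum-exp computation. The simplification there is that no intermediate program is formed. The link, the cones and the bound on $a$ each supply one inequality in the chain (10). That chain also covers $\lambda_k=0$, which the theorem allows but [5, Lemma 1] excludes. □

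**Remark 3 (Non-degeneracy and Fixed Margins).** Jensen's inequality gives $L_\nu(v)\ge\frac1m\sum_jv_j$. Hence, under (7), the optimal value is at least $1/(nm)$ unless some detector classifies every point correctly.

In floating-point computation one would fix $\gamma>0$. This restriction leaves the optimal value unchanged when $\gamma$ is small enough. Indeed, (3) depends on $\theta$ only through $b(\theta)$, which takes finitely many values. Choose one detector for each value, and let $\gamma_0$ be the least of the margins $\gamma$ assigned to these detectors in the proof of Theorem 2. Each chosen detector then satisfies (8) with $z=b(\theta)$ for every $\gamma\in(0,\gamma_0]$. □

## IV. Concluding Remarks

As printed, the reformulation of [5] preserves objective values for an elementary reason, but it does not preserve detectors. With the link corrected, the full equivalence follows from one chain of inequalities, and one more cone accounts for ties exactly. It would be useful to have a practical rule for choosing the fixed margin in Remark 3, and to study the corrected program numerically.

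## References

[1] P. J. Huber, "A robust version of the probability ratio test," *Annals of Mathematical Statistics*, vol. 36, no. 6, 1965.

[2] B. C. Levy, "Robust hypothesis testing with a relative entropy tolerance," *IEEE Transactions on Information Theory*, vol. 55, no. 1, 2009.

[3] R. Gao, L. Xie, Y. Xie, and H. Xu, "Robust hypothesis testing using Wasserstein uncertainty sets," in *Advances in Neural Information Processing Systems*, 2018.

[4] J. Wang and Y. Xie, "A data-driven approach to robust hypothesis testing using Sinkhorn uncertainty sets," in *IEEE International Symposium on Information Theory*, 2022. arXiv:2202.04258.

[5] J. Wang, R. Gao, and Y. Xie, "Non-convex robust hypothesis testing using Sinkhorn uncertainty sets," arXiv:2403.14822, 2024.

[6] J. Wang, R. Gao, and Y. Xie, "Sinkhorn distributionally robust optimization," arXiv:2109.11926, 2021.

[7] F. Zhang, T. Liu, and J. Wang, "Generative neural networks for Sinkhorn distributionally robust hypothesis testing," *Optimization Online*, August 2026.

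[8] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM Journal on Optimization*, vol. 19, no. 2, 2008.

[9] J. P. Brooks, "Support vector machines with the ramp loss and the hard margin loss," *Operations Research*, vol. 59, no. 2, 2011.

[10] MOSEK ApS, *MOSEK Modeling Cookbook*. https://docs.mosek.com/modeling-cookbook/expo.html

[11] X. Shen, Y. Su, B. Hu, Y. Chen, C. Shao, and T. Wu, "On over-conservatism under low-probability extreme events: A KL-regularized Wasserstein distributionally robust planning method," arXiv:2610.18290, 2026.

[12] B. Kocuk, "Conic reformulations for Kullback-Leibler divergence constrained distributionally robust optimization and applications," arXiv:2007.05966, 2020.

## Appendix: Proofs of Technical Results

*Proof of Theorem 1.* Assume (c), and take $\theta=0$, $z=0$, $t=0$ and $a^k_{ij}=\nu_k$. Since $b(0)=0$, $L_\nu(0)=0$ and $E_\nu(0)=\nu$, this gives both (a) and (b).

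Conversely, (a) implies (c) because $L_{\nu_k}(b^k_i)\ge0$. Under (b), for each $i,k$ some $a^k_{ij}$ is at most $\nu_k$. Its cone constraint and (1) give $t^k_i\ge z^k_{ij}\ge0$, and (c) follows. Finally, $(s,\lambda)=(0,0)$ satisfies (c). ∎

*Proof of Theorem 2.* Fix $(\theta,s,\lambda)$ with $\|\theta\|_2\le1$, $s\in[0,1]$ and $\lambda\ge0$, and write $b=b(\theta)$.

The link forces $z\ge b$, because $z^k_{ij}=0$ gives $u^k_{ij}\ge0$, with strict inequality for $k=2$ under (8). The link also admits $z=b$, because $-u^k_{ij}\le M^k_{ij}$. To check this under (8), take $\gamma=\min\big(\{1\}\cup\{u^2_{ij}:u^2_{ij}>0\}\big)$ and $w=\log\gamma$.

We now suppress the index $k$. For every real $t_i$,
$$
E_\nu\big(L_\nu(b_i)-t_i\big)=\frac1m\sum_jE_\nu(b_{ij}-t_i). \tag{9}
$$
For $\nu>0$ this is the definition of $L_\nu$. For $\nu=0$ both sides are $0$ if $t_i\ge\max_jb_{ij}$, and $+\infty$ otherwise.

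Suppose the triple extends to a feasible point of the MIECP. Then (9) and $b\le z$ give
$$
E_\nu\big(L_\nu(b_i)-t_i\big)\ \le\ \frac1m\sum_jE_\nu(z_{ij}-t_i)\ \le\ \frac1m\sum_ja_{ij}\ \le\ \nu. \tag{10}
$$
By (1), $L_\nu(b_i)\le t_i$ for all $i$, so the triple is feasible for (3).

Conversely, suppose the triple is feasible for (3). Take $z=b$, $t_i=L_\nu(b_i)$ and $a_{ij}=E_\nu(b_{ij}-t_i)$. By (9), the nonnegative numbers $a_{ij}$ have average $E_\nu(0)=\nu$, and in particular they are finite. The cone constraints hold by construction, and the constraint on $s$ in (4) becomes the one in (3).

Finally, the triple $(\theta,1,0)$ is always feasible for (3), since $L_0(b_i)\le1$. The restriction $s\le1$ therefore changes neither the optimal value nor the optimal triples. ∎
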